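# Spike thresholds of *q*-voter evolutionary and mean field games and the limits of foresight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka, Tsujimura, and Tanaka formulated the *q*-voter model on a continuous action space as a discounted replicator dynamic and as a stationary mean field game. In their computations the former developed spikes below a critical discount rate, whereas the latter did not. We determine how far this advantage of foresight extends. Let $q>1$, and let the initial density be continuous and positive with null level sets. Each model has a solution that ranks actions as the initial density does if and only if the discount rate is at least an exactly characterized threshold. Below it, all finite difference solutions with this ranking collapse into spikes under grid refinement. The ratio of the mean field game threshold to the replicator threshold lies strictly between $4/5$ and $1$. For $q\ge 4/3$ we find its exact infimum, which is about $0.9353$ at $q=2$. In the non-exchangeable model with aggregate feedback, these bounds persist for symmetric initial densities. Without symmetry, the ratio at $q=2$ can be arbitrarily large or small.

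**Keywords** Replicator dynamics; Mean field game; *q*-voter model; Critical discount rate; Sharp constant

## 1. Introduction

### 1.1 Research background

The *q*-voter model describes agents who adopt an opinion at a rate given by a power of its popularity [2, 9]. Yoshioka, Tsujimura, and Tanaka [11] observed that, for a continuum of opinions with density $p$, it is a replicator dynamic (RD) with utility $p^{q-1}$. Building on [10], they associated with it a stationary mean field game (MFG), in which agents compare discounted values instead of current utilities.

The well-posedness theory in [11] needs a large discount rate and a bounded utility that is Lipschitz in total variation, so it does not cover this utility. Section 4.4 of [11] examines $q=2$ numerically. The discounted RD forms spikes once the discount rate falls below a critical value, and the MFG forms none at the rates tested. This was taken to suggest that forward-looking agents are more robust. We know of no result deciding whether the MFG has a critical rate of its own, whether that rate is always the smaller one, or how much smaller it can be.

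The closest rigorous work concerns myopic agents with finitely many actions. The rest points of the nonlinear urn of Gottfried and Grosskinsky [4] solve a reparameterized finite version of the discounted RD. They prove uniqueness under strong resetting and the emergence of a single winner under weak resetting. Discontinuous transitions in the multi-state noisy *q*-voter model were found by Nowak et al. [8]. Condensation caused by a limit on the mass of a regular profile goes back, in population dynamics, to Kingman [6], and also occurs in diffusive consensus models [1]. Cirant [3] proved existence and non-existence results for diffusive MFGs with attractive power couplings. None of these works compares myopic and forward-looking imitation.

### 1.2 Aim and contribution

Our aim is a lower bound on the critical discount rate of the MFG in terms of that of the RD. We assume $q>1$ and a continuous positive initial density whose level sets are null. We study *ordered* solutions, in which an initially more popular action is at least as popular in equilibrium.

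We first identify the exact existence thresholds for ordered solutions, $\delta_0$ for the RD and $\delta_1$ for the MFG. Below them, ordered solutions of the scheme in [11] necessarily form spikes. Our main result is
$$\frac45<\frac{\delta_1}{\delta_0}<1\quad(q>1),\qquad \inf\frac{\delta_1}{\delta_0}=\min_{0\le\tau<1}\left[\frac{1+\tau^2}{1-\tau^2}\Bigl(1-\frac\tau q\Bigr)\right]^q\quad\Bigl(q\ge\frac43\Bigr),$$
where the infimum is over initial densities. The robustness observed in [11] is therefore real, but at $q=2$ it is worth less than 6.5% of the discount rate. Finally, examples in the non-exchangeable model of [11] show that aggregate feedback can amplify or reverse the effect by any factor.

**Section 2** determines the thresholds and **Section 3** compares them. **Section 4** treats non-exchangeable agents and the computed example of [11]. **Section 5** states what remains open. The **Appendix** gives two lemmas (**Section A.1**) and the proofs of the propositions (**Section A.2**).

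## 2. *q*-voter model

### 2.1 Preliminaries and model

Set $\Omega=[0,1]$, $\theta=q-1>0$, $R=q/\theta$, and $(v)_+=\max\{v,0\}$. A probability density $p_0$ on $\Omega$ is *admissible* if it is continuous and positive and each of its level sets has Lebesgue measure zero. Every positive, non-constant, real-analytic density is admissible.

For a discount rate $\delta>0$ and $\chi\in\{0,1\}$, consider
$$\Bigl(\delta-\Phi(x)+\int_\Omega\Phi p\,\mathrm dz\Bigr)p(x)=\delta p_0(x),\tag{1}$$
$$\Phi(x)=p(x)^\theta+\frac{\chi}{2\delta}\int_\Omega\bigl(\Phi(z)-\Phi(x)\bigr)_+^2\,p(z)\,\mathrm dz.\tag{2}$$
For $\chi=0$ this is the discounted RD, Eq. (37) of [11], with the *q*-voter utility. For $\chi=1$ it is the MFG, Eqs. (24)–(25) of [11].

A *solution* consists of a probability density $p$ and a measurable real function $\Phi$, with $\Phi p$ integrable, that satisfy (1)–(2) almost everywhere. It is *ordered* if, for $x,z$ in a set of full measure,
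$$p_0(x)\le p_0(z)\ \Longrightarrow\ p(x)\le p(z).$$
Some selection of this kind is needed, since the RD has a continuum of solutions at every $\delta$ (**Remark 3**). **Proposition 2** shows that the numerical method of [11] preserves this ordering.

### 2.2 Critical discount rates

Put $M=\max p_0$ and $s(x)=p_0(x)/M$. Let $\sigma$ be the law of $s(x)$ under $p_0(x)\,\mathrm dx$. For $v>0$ and a Borel function $t:[0,1]\to[1,\infty)$, set
$$F(s,v)=v+\frac1\theta\Bigl(\frac sv\Bigr)^\theta,\qquad E_t(v)=\frac12\int\frac{(v-t(s'))_+^2}{t(s')}\,\sigma(\mathrm ds').$$
By **Lemma A2**, for each $c\ge R$ the equation
$$F(s,t(s))+\chi E_t(t(s))=c,\qquad 0\le s\le1,\tag{3}$$
has exactly one solution $t\ge1$, and a monotone iteration computes it. With this $t$, define
$$a_\chi(c,\sigma)=\int\frac{\mathrm d\sigma}{t},\qquad \delta_\chi=\frac{\theta M^\theta}{a_\chi(R,\sigma)^q}.\tag{4}$$

***Proposition 1***

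*Let $q>1$, let $p_0$ be admissible, and let $\chi\in\{0,1\}$. Then (1)–(2) has an ordered solution if and only if $\delta\ge\delta_\chi$. This solution is unique and continuous, and it satisfies $p_0/R\le p\le Rp_0$. Moreover, $p\to p_0$ uniformly as $\delta\to\infty$.*

For $q=2$ and $\chi=0$, equation (3) at $c=R$ gives $t=1+\sqrt{1-s}$. Hence
$$\delta_0=\Bigl(\sqrt M-\int_\Omega\sqrt{M-p_0}\,\mathrm dx\Bigr)^{-2}.\tag{5}$$

***Remark 1*** We use the utility without the cap $\varepsilon^{-1}$ of Eq. (13) in [11]. The cap is inactive on the solutions above if $\varepsilon^{-1}\ge RM$, and on a grid of $N$ cells if $\varepsilon^{-1}\ge N$.

### 2.3 Spikes in the finite difference method

Divide $\Omega$ into $N$ equal cells. Let $p_0^N$ be positive probability densities that are constant on cells and converge uniformly to $p_0$. The scheme in Eqs. (29)–(30) of [11] is exactly (1)–(2) for cellwise constant functions, with $p_0^N$ in place of $p_0$. We call its solutions *grid solutions* and define ordering relative to $p_0^N$. The *peak cells* are those where $p_0^N$ is maximal.

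For the MFG, Algorithm 1 of [11] iterates the map
$$\begin{aligned}p_i'&=\bigl(1-\Delta t(\delta-\Phi_i+\bar\Phi)\bigr)p_i+\delta\Delta t\,p^N_{0,i},\\ \Phi_i'&=(1-\delta\Delta t)\Phi_i+\frac{\Delta t}{2N}\sum_k(\Phi_k-\Phi_i)_+^2p_k+\delta\Delta t\,p_i^\theta,\end{aligned}\tag{6}$$
where $\bar\Phi=N^{-1}\sum_k\Phi_kp_k$. For the RD it uses the first line with $\Phi_i=p_i^\theta$.

***Proposition 2***

*Under the assumptions of Proposition 1, the following hold.*

*(i) An ordered grid solution exists for every $N$ and $\delta$. Suppose that $0<\Delta t\le(\delta+N^\theta)^{-1}$ and that the iteration starts from $p=p_0^N$ or $p=1$, with a constant $\Phi\in[0,N^\theta]$ in the MFG case. If it converges, its limit is an ordered grid solution.*

*(ii) If $\delta>\delta_\chi$, some sequence of ordered grid densities converges uniformly to the density of Proposition 1 as $N\to\infty$.*

*(iii) If $\delta<\delta_\chi$, then for every sequence of ordered grid solutions, the maximum of the density outside the peak cells tends to zero. The mass of the peak cells tends to one and their total length tends to zero.*

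The transition is thus abrupt. At the threshold the density is at most $Rp_0$, and at any smaller rate the spikes asymptotically carry all the mass.

## 3. Comparison between the replicator dynamic and the mean field game

Define
$$f_q(\tau)=\frac{1+\tau^2}{1-\tau^2}\Bigl(1-\frac\tau q\Bigr),\qquad \kappa_q=\min_{0\le\tau<1}f_q(\tau)^q.\tag{7}$$

***Proposition 3***

*(i) For every $q>1$ and every admissible $p_0$, we have $\frac45\delta_0<\delta_1<\delta_0$.*

*(ii) For every $q\ge4/3$ and every admissible $p_0$, we have $\delta_1\ge\kappa_q\delta_0$.*

*(iii) For every $q>1$, there is a sequence of real-analytic admissible densities along which $\delta_1/\delta_0\to\kappa_q$, and another along which $\delta_1/\delta_0\to1$.*

In particular, $\kappa_q$ is the best constant for every integer $q\ge2$. The first values are $\kappa_2\approx0.9353$ and $\kappa_3\approx0.9580$. Since $f_q(\tau)^q$ is non-decreasing in $q$, so is $\kappa_q$, and $\kappa_q\to2\sqrt2-2\approx0.8284$ as $q\downarrow1$. Hence $4/5$ cannot be replaced in (i) by any number above $2\sqrt2-2$.

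***Remark 2*** The option to switch raises the value of unpopular actions. This flattens $\Phi$ and weakens the flow toward the peak. The option is valuable only when many agents already hold better actions, while the flattening matters only when many do not. This conflict limits the gain. The nearly extremal densities consist of a tall, narrow plateau over a low background.

## 4. Applications

### 4.1 Non-exchangeable agents

Let agents have types $y\in[0,1]$ and a common initial density $p_0$. For each type, replace $p^\theta$ in (2) by
$$U(x,y,p)=\frac{y\,p(x,y)^\theta}{1+10A(\alpha)},\qquad \alpha=\int_0^1\!\!\int_\Omega x\,p(x,y)\,\mathrm dx\,\mathrm dy,\tag{8}$$
where $A:[0,1]\to[0,\infty)$ is continuous. For $q=2$ this is Eq. (39) of [11], whose density we read as that of the agent's own type. An ordered solution is now a jointly measurable pair that is an ordered solution for every type.

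***Proposition 4***

*Let $q>1$ and let $p_0$ be admissible. For each $\chi$ there is $\Delta_\chi>0$ such that the model with utility (8) has an ordered solution if and only if $\delta\ge\Delta_\chi$.*

*(i) If $p_0(x)=p_0(1-x)$, then $\Delta_\chi=\delta_\chi/(1+10A(1/2))$. Hence $\Delta_1/\Delta_0$ obeys the bounds of Proposition 3.*

*(ii) Let $q=2$. Over real-analytic admissible $p_0$ and smooth non-decreasing $A\ge0$, the ratio $\Delta_1/\Delta_0$ has infimum $0$ and supremum $+\infty$.*

### 4.2 The computed example

The computations in [11] use $q=2$ and the symmetric densities $p_0\propto1+0.9\sin^2(j\pi x)$ with $j=1$ or $4$. For both, (5) gives
$$\delta_0=1.45\Bigl(\sqrt{1.9}-\frac2\pi\sqrt{0.9}\Bigr)^{-2}\approx2.4176,\qquad \delta_0/6\approx0.40293.$$
The critical rates reported there lie in $(0.402,0.403)$ for exchangeable agents and in $(0.400,0.401)$ for non-exchangeable ones. They match our value only after division by $6$, which is the denominator in (8) when $A(1/2)=1/2$. We suspect that both computations included this factor, but cannot confirm it from the text.

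Such a factor does not affect the ratio of thresholds. With it, **Proposition 3** places the MFG threshold in $(0.3768,0.4030)$. The smallest rate displayed for this model in [11] is $0.400$. By **Proposition 2**, the ordered MFG solutions on fine grids must already form spikes at $\delta=0.376$.

## 5. Conclusion

For ordered solutions of the *q*-voter model with $q>1$ and admissible data, foresight lowers the spike threshold, but by less than 20%. For $q\ge4/3$, the supremum of the relative reduction is exactly $1-\kappa_q$. With the aggregate feedback (8), asymmetric data, and $q=2$, no uniform comparison holds in either direction.

Two questions remain. For $1<q<4/3$, we have only located the best constant in $(4/5,\kappa_q]$. We have also not proved that the iteration (6) converges, or that it avoids spiked grid solutions above the threshold.

## Appendix

### A.1 Auxiliary results

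***Lemma A1***

*Let $p_0$ be admissible or a positive step density, and put $a=(\theta M^\theta/\delta)^{1/q}$. The formulas $p=p_0/(aT)$ and $\Phi=\delta a(c-T)$ give a bijection between solutions of (1)–(2) and pairs of a measurable $T>0$ and a constant $c$ such that*
$$F(s(x),T(x))+\chi E(T(x))=c\ \text{ a.e.},\qquad\int_\Omega\frac{p_0}T\,\mathrm dx=a,\tag{9}$$
*where $E(v)=\frac12\int_\Omega(v-T)_+^2\,p_0/T\,\mathrm dx$. The solution is ordered if and only if $T$ is a.e. a non-increasing function of $s$.*

***Proof of Lemma A1***

Equation (1) forces $p>0$. It gives $\Phi=\delta a(c-T)$ with $T=p_0/(ap)$ and $\delta ac=\delta+\int\Phi p$. Conversely, the stated formulas and $\int p_0/T=a$ imply $\int p=1$ and $\int\Phi p=\delta ac-\delta$, and hence (1). Since $p^\theta/(\delta a)=(s/T)^\theta/\theta$, equation (2) divided by $\delta a$ is the first equation of (9).

That equation reads $T+\chi E(T)=c-p^\theta/(\delta a)$, and its left side increases strictly with $T$. So $T$ is non-increasing in $s$ when $p$ is ordered. The converse follows from $p=Ms/(aT)$. □

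***Remark 3*** Let $\chi=0$. For $c>R$, the equation $F(s(x),v)=c$ has roots $T_-<1<T_+$, which tend uniformly to $0$ and $\infty$ as $c\to\infty$. Use $T_-$ on $[0,b]$ and $T_+$ elsewhere. For every large $c$, some $b$ gives $\int p_0/T=a$. Thus the RD has a continuum of solutions at every $\delta$.

***Lemma A2***

*Let $\sigma$ be any probability measure on $[0,1]$, and let $c\ge R$.*

*(a) Equation (3) has a unique Borel solution $t\ge1$. It is continuous and strictly decreasing, and $c-1/\theta\le t\le c$. It is non-decreasing in $c$ and non-increasing in $\chi$. In the uniform norm it depends continuously on $(c,\sigma)$, with the weak topology on $\sigma$.*

*(b) For $\zeta\in(0,1]$, a unique $c\ge R$ satisfies $a_\chi(c,\sigma)^q=\zeta\,a_\chi(R,\sigma)^q$. With this $c$, define*
$$h_\chi(s;\zeta,\sigma)=\frac1{a_\chi(c,\sigma)\,t(s)},\qquad h_\chi(s;0,\sigma)=1.$$
*Then $1/R\le h_\chi\le R$, and $(\zeta,\sigma)\mapsto h_\chi(\cdot\,;\zeta,\sigma)$ is continuous in the uniform norm for $\zeta\in[0,1]$.*

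***Proof of Lemma A2***

(a) We have $\partial_vF\ge1-v^{-q}$, so $F(s,\cdot)$ increases strictly on $[1,\infty)$. Also $F(s,1)\le R$, $F(s,c)\ge c$, and $E_t(1)=0$. Put $t^{(0)}=1$, and let $t^{(n+1)}(s)$ be the root in $[1,c]$ of $F(s,v)+\chi E_{t^{(n)}}(v)=c$. Because $E_t(v)$ is non-increasing in $t$, the sequence is non-decreasing. Its limit solves (3) by bounded convergence.

Any solution is strictly decreasing, because $F$ increases strictly with $s$. Thus $E_t(t(1))=0$, which gives $t\ge t(1)\ge c-1/\theta$. The bound $t\le c$ is immediate. For $s<s'$, equation (3) gives $F(s,t(s))\le F(s',t(s'))$. Therefore
$$\int_1^{1+t(s)-t(s')}(1-v^{-q})\,\mathrm dv\le F(s,t(s))-F(s,t(s'))\le\frac{s'^\theta-s^\theta}\theta.$$
So all solutions have a modulus of continuity depending only on $q$.

We compare solutions by the classical scaling argument for positive operators (cf. [7]). Let $t,\tilde t$ solve (3) with $\chi\ge\tilde\chi$ and $c\le\tilde c$. Suppose that $K=\max t/\tilde t>1$, attained at $s$. Then
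$$E_t(t(s))\ge E_{K\tilde t}(K\tilde t(s))=KE_{\tilde t}(\tilde t(s)),\qquad F(s,t(s))>F(s,\tilde t(s)).$$
This yields $c>\tilde c$, a contradiction. Hence $t\le\tilde t$, which proves uniqueness and both monotonicity statements. Continuous dependence follows from the Arzelà–Ascoli theorem and uniqueness.

(b) By (a), $a_\chi(\cdot,\sigma)$ is continuous and non-increasing, and
$$1/c\le a_\chi(c,\sigma)\le1/(c-1/\theta).\tag{10}$$
If it takes equal values at $c$ and $\tilde c$, then $t=\tilde t$ $\sigma$-a.e., and (3) gives $c=\tilde c$. So it decreases strictly to zero, and $c$ is uniquely determined by $(\zeta,\sigma)$. For $\zeta>0$ this $c$ is locally bounded by (10), and hence continuous by uniqueness.

Both $h_\chi$ and $1/h_\chi$ are at most $c/(c-1/\theta)\le R$. Since $a_\chi(R,\sigma)\le1$, (10) gives $c\ge\zeta^{-1/q}$. This proves continuity at $\zeta=0$. □

### A.2 Proofs of Propositions

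***Proof of Proposition 1***

If $\delta\ge\delta_\chi$, the two lemmas give the ordered solution with density
$$p(x)=p_0(x)\,h_\chi\bigl(s(x);\delta_\chi/\delta,\sigma\bigr).\tag{11}$$
Its continuity, bounds, and limit follow from **Lemma A2**.

Conversely, let $(T,c)$ correspond to an ordered solution. Choose a set $S$ of full measure on which (9) holds, $s<1$, and $T$ is non-increasing in $s$. Since $p_0$ is continuous, there are $x_n\in S$ with $s(x_n)\uparrow1$. Then $T(x_n)\downarrow T_*:=\inf_ST$. The bound $(s/T)^\theta\le\theta c$ shows $T_*>0$. Moreover $E(v)\le\frac a2(v-T_*)^2$, so passing to the limit in (9) gives $F(1,T_*)=c$.

Suppose $T_*<1$. Then $F(1,v)+\frac a2(v-T_*)^2$ has a negative derivative at $T_*$. For large $n$, this and $s(x_n)<1$ give
$$c<F(1,T(x_n))+\frac a2\bigl(T(x_n)-T_*\bigr)^2\le c,$$
which is impossible. Hence $T\ge1$ a.e. and $c\ge R$.

Let $t(s)$ be the root in $[1,\infty)$ of $F(s,v)+\chi E(v)=c$. Then $T=t(s(\cdot))$ a.e., so $E=E_t$ and $t$ solves (3). It follows that $a=a_\chi(c,\sigma)\le a_\chi(R,\sigma)$. Thus $\delta\ge\delta_\chi$, and the solution is the one in (11). □

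***Proof of Proposition 2***

(i) Let $\mathcal K$ be the set of grid pairs $(p,\Phi)$ such that $p$ is a probability density, $0\le\Phi\le N^\theta$, and both are non-decreasing functions of $p_0^N$. It is compact and convex and contains the stated initial guesses.

The first line of (6) conserves mass. Its coefficient of $p_i$ is non-negative and increases with $\Phi_i$. In the second line, the function
$$v\mapsto(1-\delta\Delta t)v+\frac{\Delta t}{2N}\sum_k(\Phi_k-v)_+^2p_k$$
has derivative at least $1-\Delta t(\delta+N^\theta)\ge0$ on $[0,N^\theta]$. Its values there lie in $[0,(1-\delta\Delta t)N^\theta]$. As $p_i\le N$, the map (6) sends $\mathcal K$ into itself. Brouwer's theorem gives a fixed point, and any limit of the iteration is a fixed point in $\mathcal K$. For the RD, the same argument uses only the first line.

(ii) Mark the quantities built from $p_0^N$ with $N$. We have $s_N\to s$ uniformly and $\sigma_N\to\sigma$ weakly, so $\delta_\chi^N\to\delta_\chi$. For large $N$, formula (11) with these data defines an ordered grid solution. It converges uniformly by **Lemma A2**(b).

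(iii) Let $(T_N,c_N)$ correspond to ordered grid solutions. We first show that $c_N\to\infty$. Otherwise $c_N\le C$ along a subsequence, and (9) gives $s_N(\theta C)^{-1/\theta}\le T_N\le C$. Write $T_N=t_N(s_N)$, with $t_N$ non-increasing on $[0,1]$ and bounded uniformly away from $0$ and $\infty$.

By Helly's theorem, along a further subsequence $c_N$ converges and $t_N\to t$ pointwise. The function $t$ has at most countably many discontinuities, and the level sets of $s$ are null. Hence $T_N\to t(s(\cdot))$ a.e. Bounded convergence in (9) produces an ordered solution for $p_0$, contrary to **Proposition 1**.

Now let $T_*=\min T_N$. It is attained on the peak cells, and $T_*\le1/a_N$. The convex function $g(v)=F(1,v)+\chi E_N(v)$ satisfies $g(T_*)=c_N$, while $g(T_N)>c_N$ outside the peak cells. Fix $V>1/a$. For large $N$,
$$T_*\le V,\qquad g(V)\le F(1,V)+a_NV^2/2<c_N.$$
So $g\le c_N$ on $[T_*,V]$. Outside the peak cells we therefore have $T_N>V$, and the density is at most $M_N/(a_NV)$. Since $V$ is arbitrary, it tends to zero uniformly there.

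Finally, the peak cells lie in $\{p_0\ge M-2\|p_0^N-p_0\|_\infty\}$, whose measure tends to zero. □

***Proof of Proposition 3***

In Steps 1–3, $\sigma$ is any probability measure on $[0,1]$ other than a point mass. This covers all admissible densities.

*Step 1: an identity and the upper bound.* Let $t$ and $\rho$ solve (3) at $c=R$ for $\chi=1$ and $\chi=0$, respectively. Then $1\le t\le\rho$. In this proof, put
$$a=a_1(R,\sigma)\le1,\qquad \mathrm d\nu=\frac{\mathrm d\sigma}{at},\qquad w=t-1,\qquad \ell=1-\frac t\rho.$$
The measure $\nu$ is a probability measure, and
$$a\int(1+w)\,\mathrm d\nu=1,\qquad k:=\frac{a_0(R,\sigma)}{a_1(R,\sigma)}=1-\int\ell\,\mathrm d\nu.\tag{12}$$
By (4), $\delta_1/\delta_0=k^q$. Define
$$Y(\ell)=(1-\ell)^{-q}-1,\qquad \psi(\ell)=Y(\ell)-R\bigl((1-\ell)^{-\theta}-1\bigr)=\int_0^\ell\lambda Y'(\lambda)\,\mathrm d\lambda.$$
The equation for $\rho$ says $s^\theta/\theta=\rho^\theta(R-\rho)$. Substituting it into the equation for $t$ gives $E_t(t)=R-t-(\rho/t)^\theta(R-\rho)$. Equivalently,
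$$w(s)Y(\ell(s))+\psi(\ell(s))=\frac a2\int\bigl(w(s)-w(s')\bigr)_+^2\,\nu(\mathrm ds').\tag{13}$$
Since $w$ is strictly decreasing and $\nu$ is not a point mass, the right side is positive on a set of positive $\nu$-measure. There $\ell>0$, so $k<1$.

*Step 2: a pointwise bound on $\ell$.* Put
$$X=w(0)=\max w>0,\qquad \eta=1-\frac wX\in[0,1],\qquad B=a\int\eta^2\,\mathrm d\nu\in(0,1].$$
At $s=0$, equation (3) gives $\rho(0)=R$ and $X+BX^2/2=1/\theta$. Let $\tau=1-\theta X\in(0,1)$. Then
$$\ell(0)=\frac\tau q,\qquad W:=BX=\frac{2\tau}{1-\tau},\qquad B=\frac{2\theta\tau}{(1-\tau)^2}.\tag{14}$$

We have $(w(s)-w(s'))_+\le w(s)\eta(s')$, with equality at $s=0$. So (13) yields $wY(\ell)+\psi(\ell)\le Bw^2/2$. Wherever $\ell>0$, this means
$$w\ge w_B(\ell):=\frac{Y(\ell)+\sqrt{Y(\ell)^2+2B\psi(\ell)}}B,$$
and equality at $s=0$ gives $X=w_B(\tau/q)$. As $w_B$ increases strictly, $\ell\le\tau/q$ everywhere.

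We claim that $(1-q\ell)w_B(\ell)/\ell$ is non-increasing on $(0,1/q)$. Expand
$$\frac{Y(\ell)}\ell=\sum_{n\ge0}b_n\ell^n,\qquad\frac{\psi(\ell)}{\ell^2}=\sum_{n\ge0}\frac{n+1}{n+2}\,b_n\ell^n,\qquad b_0=q,\quad\frac{b_{n+1}}{b_n}=\frac{q+n+1}{n+2}.$$
Write either series as $\varphi=\sum\varphi_n\ell^n$, with $j=1$ for the first and $j=2$ for the second. The quotient $(n+1)\varphi_{n+1}/\varphi_n$ equals $(n+j)(q+n+1)/(n+j+1)$, which is at most $q(n+j)$. Summing gives $(1-q\ell)\varphi'\le qj\varphi$. So $(1-q\ell)^j\varphi$ is non-increasing, and the claim follows from the formula for $w_B$.

Consequently, $(1-q\ell)w/\ell\ge q(1-\tau)X/\tau$ wherever $\ell>0$. With $w=X(1-\eta)$, this rearranges to
$$q\ell\le\frac{\tau(1-\eta)}{1-\tau\eta}=\tau-\frac{\tau(1-\tau)\eta}{1-\tau\eta}.\tag{15}$$
This inequality also holds where $\ell=0$.

*Step 3: proof of (ii).* By (12), $\int\eta^2\,\mathrm d\nu=B/a=B\int(1+X(1-\eta))\,\mathrm d\nu$. Thus
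$$\int\eta(\eta+W)\,\mathrm d\nu=B+W=\frac{2\tau(q-\tau)}{(1-\tau)^2}.\tag{16}$$
As in classical moment problems [5], we bound the right side of (15) by a quadratic whose integral is known. Let
$$Q=\max_{0\le\eta\le1}(1-\tau\eta)(\eta+W).$$
Then $\eta/(1-\tau\eta)\ge\eta(\eta+W)/Q$. Integrating (15) and using (12) and (16), we obtain
$$qk\ge(q-\tau)\Bigl(1+\frac{2\tau^2}{(1-\tau)Q}\Bigr).\tag{17}$$
Assume $q\ge4/3$. Then $B\le1$ and (14) imply $\tau<1/2$.

Suppose first that $\tau\le1/3$. The concave quadratic defining $Q$ has derivative $(1-3\tau)/(1-\tau)\ge0$ at $\eta=1$. So $Q=1+\tau$, and (17) is exactly $k\ge f_q(\tau)$.

Suppose next that $1/3<\tau<1/2$. Maximizing the quadratic over the real line gives $Q\le(1+\tau W)^2/(4\tau)$. Therefore
$$\frac{2\tau^2}{(1-\tau)Q}\ge\frac{8\tau^3(1-\tau)}{(1-\tau+2\tau^2)^2}\ge\frac{12\tau-1}{4(4-3\tau)}.$$
The last inequality follows from the identity
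$$32\tau^3(1-\tau)(4-3\tau)-(12\tau-1)(1-\tau+2\tau^2)^2=(3\tau-1)(1-2\tau)(22\tau^2-8\tau^3+9\tau-1),$$
whose three factors on the right are positive. Now (17) gives
$$qk\ge\frac54\cdot\frac{q-\tau}{4/3-\tau}\ge\frac54\Bigl(q-\frac13\Bigr)=qf_q(1/3),$$
because $(q-\tau)/(4/3-\tau)$ is non-decreasing in $\tau$ for $q\ge4/3$. In both cases $k^q\ge\kappa_q$.

*Step 4: proof of (iii).* For $\beta\in(0,1)$, let $\sigma_\beta$ have mass $\beta$ at $1$ and mass $1-\beta$ at $0$. Here $t(1)=\rho(1)=1$, so $\eta(1)=1$, $\eta(0)=0$, and $B=\beta$. By (16), $\nu\{1\}=2\tau(q-\tau)/(1-\tau^2)$. Hence
$$k=1-\frac\tau q\bigl(1-\nu\{1\}\bigr)=f_q(\tau).$$
By (14), as $\beta$ ranges over $(0,1)$, $\tau$ ranges over all $\tau\in(0,1)$ with $2q\tau<1+\tau^2$. These are precisely the points where $f_q<1$, so they include the minimizer in (7). Also $k\to1$ as $\beta\to0$.

To approximate $\sigma_\beta$, let $g_n$ be the probability density on $\Omega$ proportional to $\exp(-(n(1-x))^n)$, and set
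$$p_{0,n}=1-\beta+\beta g_n.\tag{18}$$
These densities are analytic, positive, and strictly increasing, with maxima $M_n\sim\beta n$. Under $g_n\,\mathrm dx$, the variable $n(1-x)$ converges in law to the uniform distribution on $(0,1)$. Hence $(x,s)\to(1,1)$ in probability. Under Lebesgue measure, $s\to0$ a.e. Therefore $\sigma_n\to\sigma_\beta$, and **Lemma A2** gives convergence of $k$. This proves (iii), with a diagonal sequence for the limit $1$.

*Step 5: the lower bound in (i).* Let $1<q\le2$. Equation (13) implies
$$Y(\ell(s))\le\frac a2\int\bigl(w(s)-w(s')\bigr)_+\,\nu(\mathrm ds').$$
This includes the case $w(s)=0$, where (13) forces $\ell(s)=0$. Let $\omega$ be the non-decreasing quantile function of $w$ under $\nu$, and put
$$Z(u)=\frac a2\int_0^u\bigl(\omega(u)-\omega(v)\bigr)\,\mathrm dv.$$
Since $1-\ell=(1+Y)^{-1/q}$ and $1/q\ge1/2$, the power mean inequality gives
$$k^q\ge\Bigl(\int_0^1(1+Z)^{-1/2}\,\mathrm du\Bigr)^2.\tag{19}$$

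We also have
$$\int_0^1\frac{Z(u)}{u^2}\,\mathrm du\le\frac a2\int_0^1\omega\,\mathrm du=\frac{1-a}2<\frac12.\tag{20}$$
Indeed, the first inequality is linear in $\omega$, and $\omega$ is a superposition of indicators of intervals $(b,1)$. For $b>0$ it reduces to $\int_b^1bu^{-2}\,\mathrm du=1-b$, and for $b=0$ its left side vanishes.

Set $u_0=(4/5)^3$ and $Z_0(u)=((u/u_0)^{4/3}-1)_+$. Then
$$(1+Z)^{-1/2}\ge(1+Z_0)^{-1/2}-\frac{u_0^2}{2u^2}(Z-Z_0).$$
For $u\ge u_0$ this is the tangent line inequality. For $u<u_0$ it follows from $(1+Z)^{-1/2}\ge1-Z/2$ and $Z\ge0$. Direct integration gives
$$\int_0^1(1+Z_0)^{-1/2}\,\mathrm du=\frac{112}{125},\qquad\int_0^1\frac{Z_0}{u^2}\,\mathrm du=\frac{131}{256}>\frac12.$$
With (19) and (20), this yields $k^q\ge(112/125)^2>4/5$.

By (iii), it follows that $\kappa_2\ge(112/125)^2$. For $q>2$, part (ii) then gives $k^q\ge\kappa_q\ge\kappa_2>4/5$. □

***Proof of Proposition 4***

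Multiplying the utility by a positive constant is equivalent to dividing $\delta$ and $\Phi$ by that constant. Put $\zeta=\delta_\chi/[\delta(1+10A(\alpha))]$. By **Proposition 1**, an ordered solution must satisfy $\zeta\le1$ and
$$p(x,y)=p_0(x)\,h_\chi(s(x);\zeta y,\sigma).$$
This includes $y=0$. There the right side of (2) is non-increasing in $\Phi(x)$, so $\Phi$ is constant and $p=p_0$.

Let $\alpha_\chi(\zeta)$ be the mean action of this family. It is continuous on $[0,1]$. An ordered solution exists exactly when $\zeta(1+10A(\alpha_\chi(\zeta)))=\delta_\chi/\delta$ for some $\zeta\in(0,1]$. By the intermediate value theorem, this is equivalent to
$$\delta\ge\Delta_\chi:=\frac{\delta_\chi}{\max_{0\le\zeta\le1}\zeta\bigl(1+10A(\alpha_\chi(\zeta))\bigr)}.\tag{21}$$

(i) Symmetry gives $\alpha_\chi\equiv1/2$.

(ii) Write $\bar\alpha_\chi=\max\alpha_\chi$, and suppose that $\bar\alpha_0>\bar\alpha_1$. Since $\alpha_0(0)=\alpha_1(0)$, the maximum $\bar\alpha_0$ is attained at some $\zeta>0$. Take $A=\lambda A_*$, where $A_*\ge0$ is smooth and non-decreasing and vanishes exactly on $[0,\bar\alpha_1]$. By (21), $\Delta_1=\delta_1$, while $\Delta_0\to0$ as $\lambda\to\infty$. If $\bar\alpha_1>\bar\alpha_0$, the roles are exchanged. It remains to show that both inequalities occur.

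Use the densities (18). The joint law of $(x,s)$ tends to mass $\beta$ at $(1,1)$ plus mass $1-\beta$ spread uniformly on $\Omega\times\{0\}$. By **Lemma A2**(b) and $\int h_\chi\,\mathrm d\sigma_\beta=1$, uniformly in $\zeta$ we have
$$\alpha_\chi(\zeta)\to\frac12+\frac\beta2\int_0^1h_\chi(1;\zeta y,\sigma_\beta)\,\mathrm dy.\tag{22}$$

For $q=2$ and $\sigma=\sigma_\beta$, write $t(0)=(1+v)t(1)$. Equation (3) becomes $c=t(1)+1/t(1)$ and $v+\chi\beta v^2/2=t(1)^{-2}$. As $c$ decreases from $\infty$ to $2$, $v$ increases from $0$ to the positive root $X_\chi$ of $X+\chi\beta X^2/2=1$. Moreover,
$$h_\chi(1;\zeta,\sigma_\beta)=\frac{1+v}{1+\beta v},\qquad\zeta=\frac{G_\chi(v)}{G_\chi(X_\chi)},\qquad G_\chi(v)=\Bigl(v+\frac{\chi\beta v^2}2\Bigr)\Bigl(\frac{1+\beta v}{1+v}\Bigr)^2,$$
where $G_\chi(v)=a_\chi(c,\sigma_\beta)^2$. Both $h_\chi(1;\zeta,\sigma_\beta)$ and $\zeta$ increase with $v$. So the limit in (22) is largest at $\zeta=1$, and integration by parts gives
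$$\bar\alpha_\chi\to\frac{1+\beta}2+\frac{\beta(1-\beta)}2J_\chi(\beta),\qquad J_\chi(\beta)=\int_0^{X_\chi}\Bigl(1-\frac{G_\chi(v)}{G_\chi(X_\chi)}\Bigr)\frac{\mathrm dv}{(1+\beta v)^2}.$$

The functions $J_\chi$ are continuous on $[0,1]$, and
$$J_0(1)=1-\log2>2-\sqrt3=J_1(1).$$
Hence $\bar\alpha_0>\bar\alpha_1$ for $\beta$ close to $1$ and $n$ large.

As $\beta\to0$, we have $X_0=1$, $X_1=1+O(\beta)$, $G_0'(1)=O(\beta)$, and $G_1=(1+\beta v/2)G_0$. Uniformly on $[0,1]$, it follows that
$$\frac{G_1(v)}{G_1(X_1)}=\Bigl(1-\frac{\beta(1-v)}2\Bigr)\frac{G_0(v)}{G_0(1)}+O(\beta^2).$$
Extending the integral for $J_1$ to $[0,1]$ changes it by $O(\beta^2)$. Thus
$$J_1(\beta)-J_0(\beta)=2\beta\int_0^1\frac{v(1-v)}{(1+v)^2}\,\mathrm dv+O(\beta^2).$$
Hence $\bar\alpha_1>\bar\alpha_0$ for small $\beta>0$ and $n$ large. □
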